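# On taller versus shorter dropout networks: From random masks to a tight exchange of depth for width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a network of given depth must be to fit, under dropout, data that a small network fits without dropout. The task is membership in an $\ell_1$ ball of $\mathbb R^n$, which one hidden layer of $2n$ rectified linear units (ReLUs) decides exactly. For an explicit distribution near the boundary of the ball, and any fixed dropout rate, we show that the required width with $H$ hidden layers is $\exp(\Theta(n^{1/H}))$. This holds for all $H$ up to $\log n/\log\log n$, where the width becomes polynomial. For unequal widths, the deciding quantity is the *product of their logarithms*. The lower bound allows arbitrary real weights and skip connections, and a version of the law holds for box-constrained sigmoid networks. The main tool is an anti-concentration inequality that limits how many directions a dropout layer can combine accurately, even when later layers adapt to its mask.

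## 1 Introduction

Dropout changes the objective that a network minimizes, and so it changes which architectures are adequate for a task. The usual correction is to enlarge each layer by the reciprocal of the retention probability $\zeta$ (Srivastava et al., 2014). Ithapu, Ravi and Singh (2017) proposed a more systematic approach. They bound the gradient norm reached by stochastic backpropagation, call two architectures equivalent when their bounds agree, and use this relation to compare taller and shorter dropout networks (their Corollaries 19 and 20).

Such a comparison concerns the speed of training. It leaves out the best loss $f^*$ that each architecture can reach under dropout. Bringing $f^*$ into the comparison raises three questions.

**(Q1)** If a small network fits the data without dropout, does a polynomially wider network with a few more layers fit it with dropout?

**(Q2)** At what rate can depth be exchanged for width? Does each additional layer help, even when the task itself needs no depth?

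**(Q3)** Which function of the layer widths decides whether a dropout architecture is adequate?

*Overview:* We study a task whose label depends on an accurate sum of $n$ nonlinear features. We show that a dropout layer of width $d$ can increase the number of terms in such a sum by a factor of order $\log d$, and by no more. The factors multiply across layers, and this answers all three questions.

### 1.1 The design choice problem

In the bounds of Ithapu et al., a dropout layer of width $d$ counts as roughly $\zeta d$ units. Their design procedure then solves linear equations in the logarithms of the widths. Under that accounting, a fixed dropout rate costs a constant factor. Our results give a constraint of a different form. On our task, hidden widths $d_1,\dots,d_H$ are useless unless

$$\prod_{l=1}^H (C\log d_l)>n .$$

When this condition fails, even a global minimizer of the dropout objective is barely better than a constant prediction.

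**Main Contributions:**
**(a)** We prove that a dropout network, with any activations and weights, can align its input gradients with only a limited set of directions (Theorem 2).
**(b)** We derive a lower bound on $f^*$ and a matching construction, both governed by $\prod_l\log d_l$ (Theorems 3 and 4).
**(c)** We obtain the width $\exp(\Theta(n^{1/H}))$, its dependence on the margin of the data, and a superpolynomial gap between every two consecutive constant depths (Corollary 5). Skip connections do not remove the lower bound (Corollary 6).
**(d)** We extend the law to box-constrained sigmoid networks (Theorem 7).

### 1.2 Related Work

Dropout networks are universal approximators (Foong et al., 2020; Manita et al., 2022). These constructions average many copies of a unit or a network. Yao (2026) gives approximation rates for Sobolev classes. The accuracy lower bound there freezes one successful mask and applies a VC bound, so it holds equally without dropout. Other work analyzes the dropout penalty (Helmbold and Long, 2016) and its effect on Rademacher complexity (Gao and Zhou, 2014; Arora et al., 2021).

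Computation with unreliable units goes back to von Neumann (1956). For Boolean gates of bounded fan-in, noise raises depth lower bounds by a constant factor (Pippenger, 1988; Evans and Schulman, 1999). El Mhamdi and Guerraoui (2017) bound the number of failures that a given neural network tolerates. Zlokapa et al. (2022) protect real ReLU values by recursive medians when failures are sufficiently rare. To our knowledge, this literature has no superpolynomial lower bound on the cost of dropout that holds at every constant depth.

Without dropout, depth separations were proved by Eldan and Shamir (2016) and Telgarsky (2016), and recently for all depths by Krishnan and Mossel (2026) and Safran (2026). Those targets are hard for shallow networks to begin with. Our target has a small network with one hidden layer, so the need for depth is caused entirely by dropout. The trade-off has the same form as that of Håstad (1986) for parity in constant-depth circuits, although the proofs are different.

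## 2 Preliminaries

### 2.1 Notation

A network has input $x\in\mathbb R^n$, hidden widths $d_1,\dots,d_H$ and one output. Put $L=H+1$ and $d_L=1$. The pre-activations are

$$u^1=W^1x+b^1,\qquad u^{l+1}=W^{l+1}\big(z^l\circ\phi(u^l)\big)+b^{l+1}\quad(1\le l\le H).$$

Here $\circ$ is the entrywise product, and the mask entries $z^l_j$ are independent Bernoulli$(\zeta)$ variables. Inputs and biases are not dropped. With $F=u^L$ and $\sigma(u)=1/(1+e^{-u})$, the objective is

$$f(W)=\mathbb E_{x,y,z}\big(y-\sigma(F(x))\big)^2,\qquad f^*=\inf_W f(W),$$

where $W$ includes the biases. Unless stated otherwise, $\phi(u)=u_+$ and the weights are unrestricted.

**The data.** For $s\in\{\pm1\}^n$, $\xi\in\mathbb R^{n-1}$, $t\in\mathbb R$ and a scale $\tau>0$, let

$$X_s(\xi,t)=s\circ\Big(\mathbf 1+\tau\big(\xi_1,\dots,\xi_{n-1},\,t-\textstyle\sum_i\xi_i\big)\Big).$$

Draw $s$, $\xi\in[-1,1]^{n-1}$ and $y\in\{0,1\}$ independently and uniformly. Put $x_\pm=X_s(\xi,\pm\tau)$. The input is $x_+$ if $y=1$ and $x_-$ if $y=0$. Thus

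$$\|x_\pm\|_1=n\pm\tau^2,\qquad \sum_i\big||x_i|-1\big|\le 2n\tau. \tag{1}$$

An affine change of variables, absorbed by the first layer, places the data in $[0,1]^n$. The constant prediction $1/2$ has loss $1/4$. Without dropout, the $2n$ units $(\pm x_i)_+$ compute $\|x\|_1$, so $f^*=0$.

**Conventions.** Fix $\zeta\in(0,1)$ and $\delta\in(0,1/10]$. Throughout, $n$ is sufficiently large in terms of $\zeta$ and $\delta$, and

$$1\le H\le\log_2 n,\qquad d_1,\dots,d_H\ge n,\qquad 0<\tau\le n^{-3}.$$

Narrower layers can be padded with unused units. We write $\rho=\max\{\zeta,1-\zeta\}$ and $\Pi=d_1\cdots d_H$. Unmarked logarithms are natural and unmarked vector norms are Euclidean.

### 2.2 Roadmap

Near the vertex $s$, the decision boundary has normal $s$. A network that separates $x_+$ from $x_-$ needs a unit whose input gradient is almost parallel to $s$. We follow this requirement down through the layers. If $s$ is close to the span of $k$ gradients in layer $l$, then, except with small probability, it is close to the span of $O(k\log d_l)$ gradients in layer $l-1$. The gradients of the first layer are fixed vectors, and small sets of them span few vertices of the cube.

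The input gradients are given by

$$g^1_i=\text{row } i\text{ of }W^1,\qquad g^{l+1}_i=\sum_j W^{l+1}_{ij}\,z^l_j\,\phi'(u^l_j)\,g^l_j, \tag{2}$$

with $\phi'(0)=0$ for the ReLU. All proofs are in the appendix.

## 3 A Single Dropout Layer

By (2), a linear combination of $k$ gradients in one layer has the form $\sum_j z_j\langle\omega_j,c\rangle g_j$. The $g_j$ are the gradients of the layer below, and $c\in\mathbb R^k$. Later layers can observe the mask, so we must allow $c$ to depend on $z$.

**Lemma 1 (One dropout layer).** *Let $1\le k\le r$ be integers, $v,g_1,\dots,g_d\in\mathbb R^n$ and $\omega_1,\dots,\omega_d\in\mathbb R^k$. Suppose that $v$ is at distance more than $\epsilon>0$ from the span of every set of at most $r$ of the $g_j$. Then*

$$\Pr_z\Big(\exists c\in\mathbb R^k:\ \Big\|\sum_j z_j\langle\omega_j,c\rangle g_j-v\Big\|\le\frac{\epsilon}{24rd}\Big)\le(6r)^{2k}\rho^{\,r}.$$

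*Remarks:* The probability bound involves neither $d$ nor the size of the weights. For fixed $c$ and exact equality, it is essentially the observation of Odlyzko (1988) on random binary vectors in a subspace. To treat all $c$ at once, we show that a short list of $r$-element index sets serves every $c$. This combines the dimension count behind representative families (Lovász, 1977), barycentric spanners (Awerbuch and Kleinberg, 2008), and the use of powers to reduce an approximation factor (Barvinok, 2003).

## 4 Multi-layer Networks

There are at most $d_l^k$ ways to choose $k$ units in layer $l$. Lemma 1 can absorb this choice once $r$ is of order $k\log d_l$. Repeating the step gives the following result.

**Theorem 2 (Gradient directions under dropout).** *There is a constant $C=C(\zeta,\delta)\ge1$ with the following property. Suppose that*

$$\prod_{l=1}^H(C\log d_l)\le n. \tag{3}$$

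*Fix any weights, any functions $\phi$ and $\phi'$, and any map $s\mapsto x(s)$. With probability at least $1-\delta$ over $s$ and the masks, the gradients at $x(s)$ satisfy*

$$\operatorname{dist}\big(s,\operatorname{span}\{g^l_i,g^l_j\}\big)>\Pi^{-3}\qquad\text{for all } l\le L\text{ and } i,j\le d_l .$$

Next we pass from gradients to the objective.

**Theorem 3 (Inadequate architectures).** *If (3) holds and $\tau\le\Pi^{-7}$, then $f^*\ge 1/4-\delta$.*

*Remarks:* The statement covers every choice of weights, and hence every training or pretraining procedure. It applies even when only one unit in a thousand is dropped. The proof gives the same bound for the square loss of the averaged prediction $\mathbb E_z\,\sigma(F(x))$.

The same product also gives a sufficient condition.

**Theorem 4 (Adequate architectures).** *If $d_l\ge n^{32/\zeta}$ for all $l\le H$ and*

$$\prod_{l=1}^H\Big(\frac\zeta4\log d_l\Big)\ge n, \tag{4}$$

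*then $f^*\le\delta$.*

*Remarks:* The construction does no averaging. Each partial sum is stored in many copies. To add $k$ partial sums, the next layer has a unit for each plausible guess of which copies are the first to survive, and wrong guesses switch themselves off. Only $2^{O(k/\zeta)}$ guesses are needed, so a layer of width $d$ can add order $\log d$ numbers exactly.

### 4.1 Comparing arbitrary networks

Conditions (3) and (4) differ by one constant per layer. Hence, once all widths exceed a fixed polynomial in $n$, the product $\prod_l\log d_l$ classifies architectures on this task up to those constants. The order of the layers does not enter either condition.

For example, two hidden layers of width $\exp(O(\sqrt n))$ are enough. If either one is limited to a sufficiently large polynomial width, the other needs width $\exp(\Theta(n/\log n))$.

### 4.2 Taller vs. Shorter Networks

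Let $d^*_H$ be the least $d\ge n$ for which some network with at most $H$ hidden layers of width $d$ has $f\le1/8$.

**Corollary 5 (Exchange of depth for width).** *There are constants $c_1,c_2>0$, depending only on $\zeta$, such that*

$$c_1\min\Big\{n^{1/H},\ \frac1H\log\frac1\tau\Big\}\ \le\ \log d^*_H\ \le\ c_2\min\Big\{n^{1/H}+\log n,\ \log\frac1\tau\Big\}.$$

*In particular, if $\tau=2^{-n}$, then $\log d^*_H=\Theta(n^{1/H})$ uniformly for $1\le H\le\log n/\log\log n$.*

*Remarks:* For fixed $H$, the two bounds match up to constants at every scale $\tau$. Averaging copies of units costs a polynomial in $1/\tau$. Up to the degree of that polynomial, averaging is optimal until the width reaches $\exp(\Theta(n^{1/H}))$. Beyond that point, further precision is free.

For $\tau=2^{-n}$ and fixed $H$, we get $\log d^*_H=\Theta\big((\log d^*_{H+1})^{1+1/H}\big)$. Thus each additional layer gives a superpolynomial saving. Polynomial width is achieved with $\lceil\log n/\log\log n\rceil$ hidden layers, and it requires $(1-o(1))\log n/\log\log n$ of them.

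**Corollary 6 (Skip connections).** *Let each unit read the input and the masked outputs of all earlier layers. Suppose there are $H$ hidden layers and at most $N$ units in total, where $N\ge n$. If $(C\log N)^H\le n$ and $\tau\le N^{-7H}$, then $f^*\ge1/4-\delta$.*

## 5 Box-constrained Sigmoid Networks

Ithapu et al. use $\phi=\sigma$, confine the hidden weights to a box $[-w_m,w_m]$, and leave the output weights free. We allow a box that grows as $\tau\to0$. We also free the last hidden layer, so that it can make a sharp decision.

**Theorem 7 (Sigmoid networks).** *Let $\phi=\sigma$, and fix $n$ and the architecture. Confine the entries of $W^1,\dots,W^{H-1}$ to $[-w_m,w_m]$, where $w_m=\tau^{-1/L}$. Leave $W^H$, $W^L$ and all biases free.*

*(a) If (3) holds, then $\liminf_{\tau\to0}f^*\ge(1-\delta)(1-\rho)/8$. If $W^H$ is also confined to the box, the bound improves to $1/4-\delta$.*

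*(b) Under the hypotheses of Theorem 4, and with $W^H$ free, $\limsup_{\tau\to0}f^*\le\delta$.*

*Remarks:* Taking $\delta<(1-\rho)/10$ separates the two cases, so the same product of logarithms governs sigmoid networks. Without dropout, one hidden layer of $2n$ sigmoid units with weights in the box has loss tending to zero (Section 8.7). The proof of (a) uses compactness and gives no explicit threshold for $\tau$.

## 6 Discussion

### 6.1 The opening questions – Revisited

**(Q1)** No. At every constant depth, dropout can turn width $2n$ into width $\exp(n^{\Omega(1)})$.

**(Q2)** On our task the required width is $\exp(\Theta(n^{1/H}))$. It becomes polynomial at depth about $\log n/\log\log n$.

**(Q3)** On our task the deciding quantity is $\prod_l\log d_l$.

### 6.2 Scope of the results

The superpolynomial bounds use real inputs with a superpolynomially small margin. Corollary 5 shows that this is necessary for our task, and we make no claim about Boolean inputs. The results concern the dropout objective. They do not bound the loss of the deterministic network obtained by replacing each mask with its mean. We have not determined the sharp dependence on $\zeta$, or whether the box can be removed from Theorem 7 when $H\ge2$.

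## 7 Conclusion

We compared dropout architectures by the loss they can attain. Dropout limits each layer to a logarithmic gain in the number of features it can combine accurately, and this gain is achievable. As a result, a task with a small shallow solution can require either very large width or growing depth once dropout is applied.

## 8 Appendix

We use the standard fact that $m\ge k$ affine functions on $\mathbb R^k$ have at most

$$\sum_{i\le k}\binom mi\le(em)^k \tag{5}$$

sign patterns with no zero entry.

We prove Theorems 2 and 3 for a slightly larger class of networks. Some hidden units may be *protected*, meaning that they have the identity activation and are never dropped. Each unit may read at most one protected unit.

### 8.1 Proof of Lemma 1

Put $\epsilon'=\epsilon/(24rd)$ and $a_j(c)=\langle\omega_j,c\rangle g_j$. For an $r$-element set $B\subseteq[d]$, define

$$p_B(c)=\operatorname{vol}(g_j:j\in B)\prod_{j\in B}\langle\omega_j,c\rangle,$$

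where vol is the $r$-dimensional volume of the parallelepiped. Thus $|p_B(c)|=\operatorname{vol}(a_j(c):j\in B)$.

**A short list of sets.** The powers $p_B^k$ are homogeneous polynomials of degree $rk$ in $k$ variables. Their span has dimension at most

$$\binom{rk+k-1}{k-1}\le(e(r+1))^k\le(6r)^k .$$

Among them choose a basis $\{p_B^k:B\in\mathcal B\}$ whose determinant, in any fixed coordinates on the span, has the largest absolute value. By Cramer's rule, every $p_B^k$ is a combination of the basis with coefficients in $[-1,1]$. Taking $k$-th roots gives

$$\max_B|p_B(c)|\le 6r\max_{B\in\mathcal B}|p_B(c)|\qquad\text{for all }c, \tag{6}$$

with empty maxima equal to zero. The list $\mathcal B$ does not depend on $z$ or $c$, and $|\mathcal B|\le(6r)^k$.

**Every solution has a well-separated set in the list.** Suppose that $\|\sum_jz_ja_j(c)-v\|\le\epsilon'$. For any $A$ with $|A|<r$, this sum is at distance more than $\epsilon/2$ from $\operatorname{span}\{a_i(c):i\in A\}$. So some index $j$ satisfies

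$$\operatorname{dist}\big(a_j(c),\operatorname{span}\{a_i(c):i\in A\}\big)>\frac{\epsilon}{2d}. \tag{7}$$

Applying (7) repeatedly shows that $\max_B|p_B(c)|>0$. Let $B\in\mathcal B$ attain the maximum on the right of (6), so that $p_B(c)\ne0$.

For $i\in B$, take $j$ from (7) with $A=B\setminus\{i\}$. By (6), replacing $i$ by $j$ multiplies the volume by at most $6r$. Therefore

$$\operatorname{dist}\big(a_i(c),\operatorname{span}\{g_h:h\in B\setminus\{i\}\}\big)>\frac{\epsilon}{12rd}=2\epsilon'\qquad(i\in B). \tag{8}$$

**Counting masks.** Fix $B\in\mathcal B$ and condition on the $z_j$ with $j\notin B$. For $i\in B$, let $e_i$ be a unit vector in $\operatorname{span}\{g_h:h\in B\}$ orthogonal to every $g_h$ with $h\in B\setminus\{i\}$. Define the affine functions

$$\alpha_i(c)=\Big\langle e_i,\sum_{j\notin B}z_ja_j(c)-v\Big\rangle,\qquad\beta_i(c)=\langle e_i,a_i(c)\rangle .$$

Any solution $c$ satisfying (8) has

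$$|\alpha_i(c)+z_i\beta_i(c)|\le\epsilon'<|\beta_i(c)|/2 .$$

Hence $\alpha_i(c)+\beta_i(c)/2$ and $\beta_i(c)$ are nonzero, and they have the same sign exactly when $z_i=0$. So $(z_i)_{i\in B}$ is determined by a sign pattern of $2r$ fixed affine functions on $\mathbb R^k$.

By (5), at most $(6r)^k$ values of $(z_i)_{i\in B}$ admit such a solution. Each has probability at most $\rho^r$. Summing over $\mathcal B$ proves the lemma. ∎

### 8.2 Proof of Theorem 2

Choose a positive integer $m_L$ with $(6m_L)^2\rho^{m_L}\le\delta/2$. For $l\le H$, let $m_l=\lceil7\log d_l/\log(1/\rho)\rceil$, so that $\rho^{m_l}\le d_l^{-7}$. Set

$$C=(m_L+1)\Big(\frac7{\log(1/\rho)}+2\Big),\qquad k_L=1,\qquad k_{l-1}=(m_l+1)k_l\quad(1\le l\le L).$$

Condition (3) gives $k_0\le n$.

Let $\epsilon_1=1/2$ and $\epsilon_l=\epsilon_{l-1}/(24nd_{l-1})$. For $n\ge48$, we have $\epsilon_l\ge\Pi^{-3}$ for all $l\le L$. Let $E_l$ be the event that $s$ is at distance more than $\epsilon_l$ from the span of every set of at most $k_l$ gradients in layer $l$. Since $k_l\ge2$ for $l\le H$, it suffices to show that all the $E_l$ hold with probability at least $1-\delta$.

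**The first layer.** A subspace within distance $1/2$ of $s$ contains a vector with sign pattern $s$. The first-layer gradients are fixed, and $n\ge m_1k_1$. By (5) and $\rho\ge1/2$,

$$\Pr(E_1^c)\le d_1^{k_1}(en)^{k_1}2^{-n}\le\big(e\,n\,d_1\rho^{m_1}\big)^{k_1}\le n^{-2}.$$

**Later layers.** Let $2\le l\le L$. Condition on $s$ and $z^1,\dots,z^{l-2}$, and suppose that $E_{l-1}$ holds. This fixes $u^{l-1}$ and the $g_j^{l-1}$, while $z^{l-1}$ remains independent.

Fix a set $S$ of $k_l$ units in layer $l$. These units read at most $k_l$ protected units. Let $P$ be the orthogonal projection onto the orthogonal complement of the gradients of those protected units. By $E_{l-1}$, the vector $Ps$ is at distance more than $\epsilon_{l-1}$ from the span of any $r=m_lk_l$ of the vectors $Pg_j^{l-1}$.

Put $\omega_j=\big(W^l_{ij}\phi'(u_j^{l-1})\big)_{i\in S}$. By (2), the image under $P$ of $\operatorname{span}\{g_i^l:i\in S\}$ consists of the vectors

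$$\sum_jz_j^{l-1}\langle\omega_j,c\rangle Pg_j^{l-1},\qquad c\in\mathbb R^{k_l}.$$

Protected units contribute zero to this sum. Since $P$ does not increase distances and $r\le n$, Lemma 1 and a union bound over $S$ give

$$\Pr(E_{l-1}\cap E_l^c)\le\big(d_l(6r)^2\rho^{m_l}\big)^{k_l}.$$

For $l\le H$, this is at most $36d_l^{-4}\le n^{-2}$. For $l=L$, it is at most $\delta/2$. The total failure probability is at most $Hn^{-2}+\delta/2\le\delta$. ∎

### 8.3 Proof of Theorem 3

Evaluate $F$ at $x_-$ and $x_+$ with the same masks. Let $\Delta=\sigma(F(x_+))-\sigma(F(x_-))$. By convexity, the average loss on these two points is at least $(1-\Delta)^2/4$. Hence

$$f\ge\tfrac14-\tfrac12\,\mathbb E|\Delta| . \tag{9}$$

Let $\theta$ be an independent variable with distribution function $\sigma$. Then $\mathbb E|\Delta|$ is the probability that $F-\theta$ has strictly opposite signs at $x_-$ and $x_+$. We absorb $\theta$ into the output bias, which changes no gradient.

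Consider a unit with pre-activation $u$ and gradient $g$ at $x_-$. Its slopes in the coordinates $(\xi,t)$ are

$$\partial_tu=\tau s_ng_n,\qquad\partial_iu=\tau(s_ig_i-s_ng_n)\quad(i<n),$$

where subscripts on $g$ denote coordinates. If $\partial_tu\ne0$, then

$$\Big\|\frac{g}{s_ng_n}-s\Big\|^2=\sum_{i<n}\Big(\frac{\partial_iu}{\partial_tu}\Big)^2. \tag{10}$$

Call the unit *critical* if $\partial_tu\ne0$ and $|u(x_-)|\le2\tau|\partial_tu|$.

Suppose that no unit, including the output, is critical. By induction on layers, every pre-activation is then affine in $t$ on the segment from $x_-$ to $x_+$, with slope $\partial_tu$. Indeed, such a pre-activation is either constant or keeps a strict sign, so its activation is also affine with the slope prescribed by (2). In particular, the output does not change sign.

Apply Theorem 2 at $x(s)=x_-$, conditionally on $\xi$. By (10), outside an event of probability $\delta$, every critical unit has an index $i<n$ with

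$$\partial_iu\ne0,\qquad|u(x_-)|\le\kappa|\partial_iu|,\qquad\text{where }\kappa=2\tau\sqrt n\,\Pi^3. \tag{11}$$

Fix a unit and an index $i$, and condition on all variables except $\xi_i$. Apart from finitely many points, $[-1,1]$ splits into at most $\prod_{l\le H}(d_l+1)\le2\Pi$ intervals on which the activation pattern is constant. This is because layer $l$ cuts each existing interval at no more than $d_l$ points.

On each interval, $u$ is affine with slope $\partial_iu$, so (11) holds on a set of length at most $2\kappa$. Thus (11) has probability at most $2\Pi\kappa$. There are at most $2\Pi$ units and fewer than $n$ indices, so

$$\mathbb E|\Delta|\le\delta+8n^{3/2}\Pi^5\tau\le\delta+8n^{-1/2}\le2\delta .$$

Now (9) proves the theorem. For the averaged prediction, replace $\Delta$ by $\mathbb E_z\Delta$ in (9) and use Jensen's inequality. ∎

### 8.4 Proof of Theorem 4

Let $K_l=\min\{n,\lceil\frac\zeta4\log d_l\rceil\}$. Then $K_l\ge8\log n$ and $\prod_lK_l\ge n$. At level $l$, divide $[n]$ into consecutive *blocks* of length $K_1\cdots K_l$, allowing a shorter final block. For $l\ge2$, a level-$l$ block is a union of at most $K_l$ blocks of level $l-1$. The only level-$H$ block is $[n]$.

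Put

$$e(I)=\sum_{i\in I}(|x_i|-1),\qquad\gamma=2,\qquad q=\lceil2n/\zeta\rceil,\qquad q_l=\lceil2K_l/\zeta\rceil\le q .$$

By (1) and our conventions,

$$\gamma^{H-1}\sum_i\big||x_i|-1\big|\le1/n. \tag{12}$$

Each level-$l$ block $I$ will have a list of *candidates* $v_\pi$, which are affine functions of the inputs to layer $l$. Call $I$ *resolved* if one candidate equals $\gamma^{l-1}e(I)$ and all others are at most $-1+1/n$.

Layer $l$ contains $q$ *channels* for each block, and each channel has one unit per candidate. For $l<H$, that unit outputs

$$\psi(v_\pi)=(1+\gamma v_\pi)_+ .$$

If $I$ is resolved, each of its channels has exactly one nonzero unit, with value $1+\gamma^le(I)$. The sum of the masked outputs of a channel is therefore this value times a Bernoulli$(\zeta)$ variable. Given the input and earlier masks, these variables are independent across channels and blocks. We say that a channel *survives* if its variable is 1.

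**Level 1.** For $\pi\in\{\pm1\}^I$, use the candidate $v_\pi=\sum_{i\in I}(\pi_ix_i-1)$. The correct signs give $e(I)$. Each wrong sign contributes a term that is at most $-1$. By (12), every level-1 block is resolved.

**Level $l\ge2$.** Let $I$ have children $I_1,\dots,I_k$, where $k\le K_l$, and suppose that they are resolved. Let $V_{i,c}$ be the masked sum of channel $c$ of $I_i$. For each tuple $\pi$ of $k$ positive integers with sum at most $q_l$, use

$$v_\pi=\sum_{i=1}^k\Big(V_{i,\pi_i}-1-\sum_{c<\pi_i}V_{i,c}\Big).$$

If $\pi_i$ is the first surviving channel of $I_i$, the $i$-th term equals $\gamma^{l-1}e(I_i)$. Otherwise the term is at most $-1$: either $V_{i,\pi_i}=0$, or an earlier survivor cancels it. By (12), $I$ is resolved whenever the tuple of first survivors is in the list.

That event has the probability that $k$ independent geometric waiting times sum to at most $q_l$. By the Chernoff bound, it fails with probability

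$$\Pr\big(\operatorname{Bin}(q_l,\zeta)<k\big)\le e^{-K_l/4}\le n^{-2}.$$

There are at most $nH$ blocks, so all are resolved with probability at least $1-H/n$.

**Output.** Let the units of layer $H$ output $(v_\pi)_+$, and let $S$ be their masked sum. Recall that $e([n])=\pm\tau^2$. When $[n]$ is resolved, $y=0$ gives $S=0$, and $y=1$ gives $S\ge\tau^2$ unless all $q$ nonzero units are dropped. Take $F=A(2S/\tau^2-1)$ and let $A\to\infty$. Then

$$f^*\le H/n+(1-\zeta)^q\le\delta .$$

**Widths.** A level-1 block has at most $2^{K_1}\le2^{q_1}$ candidates. A later block has $\binom{q_l}{k}\le2^{q_l}$ candidates. So layer $l$ uses at most

$$nq\,2^{q_l}\le nq\,2^{2/\zeta+1}\sqrt{d_l}\le n^3\sqrt{d_l}\le d_l$$

units. ∎

### 8.5 Proof of Corollary 5

Take $\delta=1/10$. Suppose that $d\ge n$ and

$$\log d\le\min\Big\{\frac{n^{1/H}}C,\ \frac1{7H}\log\frac1\tau\Big\}.$$

Then Theorem 3 applies to width $d$ at every depth up to $H$, and it gives $f^*>1/8$. This proves the lower bound.

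For the upper bound, Theorem 4 applies whenever $\log d\ge\max\{4n^{1/H},32\log n\}/\zeta$.

Alternatively, use one hidden layer with $K=\lceil160n/(\zeta\tau^4)\rceil$ copies of each unit $(\pm x_i)_+$. Let $S$ be their masked sum divided by $K\zeta$. Given $x$, it has mean $\|x\|_1$ and variance at most $4n/(K\zeta)$. By Chebyshev's inequality, it is within $\tau^2/2$ of its mean with probability at least $9/10$. Hence $F=A(S-n)$ has loss below $1/8$ for large $A$. The width is $2nK\le\tau^{-6}$.

The final assertion follows because, in the stated range, $n/H\ge n^{1/H}\ge\log n$. ∎

### 8.6 Proof of Corollary 6

For each hidden layer $l$ and each unit $i$ in a later layer, add a protected unit to layer $l$. It holds the part of the pre-activation of $i$ that comes from the input and from layers before $l$.

In the resulting network, each unit reads only the previous layer, and it reads at most one protected unit there. The output is unchanged for every mask, and each layer has at most $N$ units. Pad all hidden layers to width $N$ and apply Theorem 3 in the form proved above. ∎

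### 8.7 Proof of Theorem 7

We use two published results, combined in the manner of Roytwarf and Yomdin (1997).

- The real field with the exponential function and restricted analytic functions is o-minimal (van den Dries and Miller, 1994). In particular, the sets in any definable family have a uniformly bounded number of connected components.
- If $\sum_ia_i\omega^i$ is holomorphic in the unit disc and takes no value more than $p$ times, then its modulus on $|\omega|\le1/2$ is at most $A(p)\max_{0\le i\le p}|a_i|$ (Cartwright, 1935; see Hayman, 1994, Chapter 2).

**Part (a).** Take a sequence $\tau\to0$ and admissible networks whose losses tend to $\liminf f^*$. We pass to subsequences freely.

Put $u_0^H=0$ and

$$\mathcal U=\{u_i^H-u_j^H:\ 0\le i,j\le d_H\}.$$

When $W^H$ is also in the box, take $\mathcal U=\{F\}$ instead. There are only finitely many choices of $s$, of the masks $z$, and of $u\in\mathcal U$.

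*Step 1: polynomial limits.* On the strip $|\operatorname{Im}\omega|\le1$, the function $\sigma$ is holomorphic and $|\sigma'|\le1$. Let $\lambda=(n\Pi w_m^H)^{-1}$. Suppose the input moves from $s$ to $s+\lambda a$, where $a\in\mathbb C^n$ and $\|a\|_\infty\le1$. By induction, every pre-activation in a box-constrained layer moves by less than 1. Hence each $u\in\mathcal U$ has an expansion

$$u(s+\lambda a)-u(s)=\sum_{i\ge1}P_i(a)$$

on the unit polydisc, with $P_i$ homogeneous of degree $i$.

The real and imaginary parts of $\sigma$ on the strip are definable. So there is a number $p$, depending only on the architecture, such that each function $\omega\mapsto u(s+\lambda\omega a)$ on the unit disc is either constant or takes no value more than $p$ times. Cartwright's theorem and Cauchy's estimate give

$$\|P_i\|\le A(p)\,2^i\max_{j\le p}\|P_j\|,$$

where the norms are suprema over the unit polydisc.

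Let $\eta=\tau/\lambda=n\Pi\tau^{1/L}$, which tends to zero. If $u$ is not constant, put $M=\max_{j\le p}\eta^j\|P_j\|>0$. In the series

$$u(s+\tau a)-u(s)=\sum_{i\ge1}\eta^iP_i(a),$$

the terms of degree above $p$ sum to $O(\eta M)$ on bounded subsets of $\mathbb C^n$. Thus, along a subsequence, either $u$ is always constant, or

$$\frac{u(X_s(\xi,t))-u(s)}{M}\longrightarrow Q(\xi,t)$$

locally uniformly, together with first derivatives. Here $Q$ is a nonzero polynomial with $Q(0,0)=0$. Choose one subsequence that works for all $(s,z,u)$.

*Step 2: few limits vanish on the decision boundary.* Call $(s,z)$ *exceptional* if one of its limits satisfies $Q(\cdot,0)\equiv0$. Such a limit factors as $Q=t^mQ_1$, with $m\ge1$ and $Q_1(\cdot,0)\not\equiv0$.

Choose $\xi^*$ at which none of these finitely many polynomials $Q_1(\cdot,0)$ vanishes. At $(\xi^*,t)$, each ratio $\|\nabla_\xi Q\|/|\partial_tQ|$ tends to zero as $t\to0$. Fix $t^*\ne0$ for which all the ratios are below $\Pi^{-3}$.

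By (10), far enough along the sequence, every exceptional pair violates the conclusion of Theorem 2 at $x(s)=X_s(\xi^*,t^*)$. So the exceptional pairs have total probability at most $\delta$.

Now fix a pair that is not exceptional. For each of its limits, $Q(\xi,0)$ is a nonconstant polynomial, so its law has no atoms. The normalized values of $u$ at $x_-$ and $x_+$ both converge to $Q(\xi,0)$, uniformly in $\xi\in[-1,1]^{n-1}$. Therefore

$$\sup_{c\in\mathbb R}\ \Pr_\xi\big(c\text{ lies strictly between }u(x_-)\text{ and }u(x_+)\big)\to0 .$$

This also holds when $u$ is constant. Integrating over a logistic threshold shows that, for any shifts $c$ that vary along the sequence but do not depend on $\xi$,

$$\mathbb E_\xi\big|\sigma(u(x_+)+c)-\sigma(u(x_-)+c)\big|\to0 . \tag{13}$$

When $\mathcal U=\{F\}$, this gives $\limsup\mathbb E|\Delta|\le\delta$. Together with (9), it proves the second assertion of (a).

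*Step 3: a free last hidden layer.* In this case, being exceptional does not depend on $z^H$. Omit the superscript $H$ and write

$$F=\sum_{j=0}^{d_H}z_ja_j,\qquad a_j=w_j\sigma(u_j),\qquad z_0=1,\quad w_0=2b^L .$$

Pass to a subsequence on which each $w_j$ has constant sign, and discard the terms with $w_j=0$. If no term remains, the loss is $1/4$.

Otherwise, put $c_{ij}=\log|w_i/w_j|$. Apply (13) to every $u\in\mathcal U$ and every shift $c_{ij}$, including $c_{ii}=0$. Along a further subsequence, all these differences tend to zero for almost every $\xi$ and every non-exceptional pair.

Fix such a $\xi$ and such a pair. Every subsequence has a further one along which all the quantities $u(x_\pm)+c_{ij}$ converge in $[-\infty,\infty]$. The limits at $x_+$ and $x_-$ then agree.

Let $\hat u_j=u_j$ if $u_j$ tends to $-\infty$, and let $\hat u_j=0$ otherwise. In both cases, $\log\sigma(u_j)-\hat u_j$ has a finite limit that is the same at the two points. Moreover, $\hat u_i-\hat u_j\in\mathcal U$, and

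$$\log|a_i/a_j|=(\hat u_i-\hat u_j+c_{ij})+(\log\sigma(u_i)-\hat u_i)-(\log\sigma(u_j)-\hat u_j).$$

So each ratio $|a_i/a_j|$ has the same limit at the two points. It follows that the vectors $a(x_\pm)/\|a(x_\pm)\|_\infty$ have a common limit $\bar a\ne0$.

The sum $\sum_jz_j\bar a_j$ vanishes with probability at most $\rho$. Indeed, if $\bar a_j\ne0$ for some $j\ge1$, condition on all other mask entries. If there is no such $j$, the sum equals $\bar a_0\ne0$.

When this sum is nonzero, $F(x_+)$ and $F(x_-)$ eventually have the same sign. The average loss on the two points is then at least $1/8$. Hence the loss conditional on $(s,z^1,\dots,z^{H-1},\xi)$ has lower limit at least $(1-\rho)/8$. Fatou's lemma completes the proof of (a).

**Part (b).** Use the construction of Section 8.4 with

$$\gamma=4\log(1/\tau),\qquad\psi(v)=2\sigma(2\gamma v)=1+\tanh(\gamma v).$$

The factor 2 is absorbed by the outgoing weights. For small $\tau$, inequality (12) holds, and the weights of layers $l<H$ have magnitude at most $4\gamma\le w_m$.

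We have $0\le\psi(v)\le2\tau^4$ for $v\le-1/2$, and $\psi(v)=1+\gamma v+O(|\gamma v|^3)$. Consider the event on which the ReLU construction with this $\gamma$ resolves all blocks. By induction, each sigmoid candidate then differs from its ReLU counterpart by $O(\tau^3\gamma^{O(1)})=o(\tau^2)$. The constants depend only on the fixed architecture.

In layer $H$, use the units $\sigma(v_\pi/\tau^3)$. The correct candidate gives $y+o(1)$, and every other candidate gives $o(1)$. Let $S$ be the masked sum of this layer and take $F=(2S-1)/\tau$. Then

$$\limsup_{\tau\to0}f^*\le H/n+(1-\zeta)^q\le\delta .\qquad ∎$$

Finally, without dropout, the same estimates give

$$\sum_i\big(\psi(x_i-1)+\psi(-x_i-1)\big)-n=\pm\gamma\tau^2+o(\tau^2)\qquad\text{at }x=x_\pm .$$

Multiplying by $\tau^{-3}$ gives the network of $2n$ units mentioned after Theorem 7.
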